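\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Rco}{R_{\rm co}}
\newcommand{\Rkp}{R_{\rm kp}}
\newcommand{\Rss}{R_{\rm ss}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}

\title{Replacing a cohort by cases, controls and unlabeled data: the sharp cost for an arbitrary parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Case-control sampling hides the prevalence of the outcome. An unlabeled sample identifies it whenever cases and controls have different covariate distributions, but the difference can be arbitrarily hard to detect, and the prevalence has no uniformly consistent estimator. We show that this does not prevent the estimation of any identified parameter. Consider any model for the case and control distributions that contains the hypothesis of no association, and any identified parameter with values in a metric space. If the prevalence is at most $\bar\pi\leqslant0.9$, the minimax accuracy of a prospective cohort of size $n$ is attained, up to a universal constant, with $O(\lceil n\bar\pi\rceil^2)$ cases, $O(n^2)$ controls and $n^2$ unlabeled subjects. No smoothness, dimension or separation condition is needed. None of the three sample sizes can be reduced in order. For parameters that depend regularly on the prevalence, in models closed under mixing, the quadratic cost disappears: one unlabeled subject per case is as good as knowing the prevalence, up to constants. The proofs turn an arbitrary estimator into a score, through its Shapley values, that estimates the prevalence as accurately as the parameter requires. As applications, we obtain the minimax rate for the slope of a misspecified logistic regression in any dimension, and the minimax excess error of agnostic classification.
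\end{abstract}

\noindent{\em Some key words}: Biased sampling; Case-control study; Label shift; Minimax risk; Model misspecification; Semi-supervised inference; Weak identification.

\section{Introduction}

Let $Y\in\{0,1\}$ indicate a disease and let $X$ collect the covariates. The usual description of their relationship is the logistic model
\begin{equation}\label{logit}
\Prob(Y=1\mid X=x)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)}.
\end{equation}
A cohort study samples $(X,Y)$ from the population. A case-control study samples $X$ separately from the subjects with $Y=1$ and from those with $Y=0$, and so carries no information on the prevalence $\pi=\Prob(Y=1)$. When (\ref{logit}) holds, the slope can be estimated regardless (Prentice and Pyke, 1979). Most other parameters depend on $\pi$. Examples are risk differences, measures of predictive value, and the best-fitting slope when (\ref{logit}) fails (Scott and Wild, 1986; Fithian and Hastie, 2014). The standard remedy is to assume that $\pi$ is known and to reweight the data (Manski and Lerman, 1977; van der Laan, 2008).

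Semi-supervised data offer another remedy. An unlabeled sample of covariates is drawn from a mixture of the case and control distributions, and the mixing weight is $\pi$. Likelihood inference for this three-sample design under (\ref{logit}) was studied by Anderson (1979), Qin (1999) and Tian {\it et al.} (2023). Quan {\it et al.} (2024) observed that the unlabeled data identify $\alpha$ exactly when $\beta\ne0$, and studied the efficiency of the maximum likelihood estimator. They ended with two questions about a misspecified model: how to estimate the population risk minimizer, and what happens to prediction. Both are instances of a broader question. To what extent can these three samples replace a cohort, once (\ref{logit}) is dropped?

Existing model-free answers require the two classes to be distinguishable. Hall (1981) estimated mixing weights nonparametrically. Under the name of label shift, Lipton {\it et al.} (2018) and Vaz {\it et al.} (2019) estimated $\pi$ from a score whose mean differs between the classes, with error bounds that diverge as the difference vanishes. Maity {\it et al.} (2020) derived minimax classification rates for smooth class densities. Lee {\it et al.} (2023) treated general estimating equations under a completeness condition. These methods already give root-$n$ estimators of a risk minimizer at a fixed population, in fixed dimension, with distinct classes. They do not give guarantees that are uniform over populations. The information on $\pi$ degenerates as the association weakens, and it also deteriorates with the complexity of the covariates (Gerber {\it et al.}, 2023).

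There is reason to doubt that a general uniform guarantee exists. In the mirror-image design, labeling depends on $X$ through an unknown probability bounded away from zero. There the mean of $Y$ is identified and is easily estimated from a cohort, yet it has no uniformly consistent estimator without further assumptions (Robins and Ritov, 1997).

In this paper we prove that case-control sampling with unlabeled data has no such curse of dimensionality, and we find its worst-case cost. In any model containing the hypothesis of no association, every identified parameter can be estimated at cohort accuracy once the sample sizes are squared (Theorem \ref{thm1}). Squaring is necessary for each of the three samples, even for a $2\times2$ table (Theorem \ref{thm2}). If the model is closed under mixing and the parameter depends regularly on $\pi$, then unlabeled data are equivalent to knowledge of $\pi$ up to constant factors (Theorem \ref{thm3}). The comparisons hold in finite samples and apply whether or not the benchmark rate is known. We then answer the two questions of Quan {\it et al.} (2024) with matching upper and lower bounds (Theorems \ref{thm4} and \ref{thm5}).

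Section 2 defines the designs to be compared. Section 3 discusses identifiability, constructs the estimator and states the general theorems. Section 4 treats misspecified logistic regression and prediction, and Section 5 contains some remarks. Proofs are given in the Appendix.

\section{Notation and data structure}

The covariate takes values in an arbitrary measurable space $\mathcal X$. Let $P_0$ and $P_1$ be its distributions among controls and cases. Put
\[
P=(P_0,P_1),\qquad P^\circ=(P_0,P_0),\qquad P_s=(1-s)P_0+sP_1,\quad 0\leqslant s\leqslant1 .
\]
A population is a pair $(\pi,P)$, and its covariate distribution is $P_\pi$. A model is a set $I\times\mathcal P$ of populations, where $I\subset[0,1]$ is a closed interval and $\mathcal P$ is any set of pairs. For instance, (\ref{logit}) corresponds to the pairs for which $\log(dP_1/dP_0)$ is affine.

A parameter is a map $(t,P)\mapsto T_t(P)$ from $I\times\mathcal P$ to a separable metric space with distance $d$. It may be a number, a vector or a function. Estimators may be randomized, and all maps are taken to be measurable. We write $Qg=\int g\,dQ$, use $|\cdot|$ for the Euclidean norm, and put $\|\xi\|_2=(\E\xi^2)^{1/2}$ for a random variable $\xi$. The letter $C$ denotes a universal constant that may change from line to line.

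We compare the minimax risk
\[
\inf_{\hat T}\ \sup_{(\pi,P)\in I\times\mathcal P}\big\|d\{\hat T,T_\pi(P)\}\big\|_2
\]
under three data structures.
\begin{itemize}
\item {\it Cohort.} We observe $n$ independent copies of $(X,Y)$. The risk is $\Rco(n)$.
\item {\it Case-control with known prevalence.} We observe $n_0$ draws from $P_0$, $n_1$ draws from $P_1$, and the number $\pi$. The risk is $\Rkp(n_0,n_1)$.
\item {\it Semi-supervised case-control.} We observe $n_0$ draws from $P_0$, $n_1$ draws from $P_1$, and $m$ draws from $P_\pi$. The risk is $\Rss(n_0,n_1,m)$.
\end{itemize}
All draws are independent.

\section{Main results}

\subsection{Identifiability and estimability}

If $P_0\ne P_1$, the three sampled distributions determine $\pi$. If $P_0=P_1$, they do not depend on it. The largest diameter of an identified set is therefore
\[
\omega=\sup\big[d\{T_t(P),T_{t'}(P)\}:\ t,t'\in I,\ P\in\mathcal P,\ P_0=P_1\big],
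\]
and $T$ is identified throughout the model if and only if $\omega=0$. In particular, every measure of association that vanishes under independence is identified.

Identification alone does not give estimability. Let $\mathcal P$ consist of the pairs of uniform distributions on complementary halves of $\{1,\ldots,2L\}$, $L\geqslant1$, and let $T_t=t$. The classes have disjoint supports, so $T$ is identified, and $\Rco(n)\leqslant n^{-1/2}$. Now choose the halves at random and let $L\to\infty$. With probability tending to one the observations are distinct, and given this event their joint law does not depend on $\pi$. Thus $\Rss$ is at least half the length of $I$ at all sample sizes. The example works because the model omits the pairs $P^\circ$. Theorem \ref{thm1} shows that including them is enough to rule out every such example.

\subsection{Estimation with a learned score}

Let $G$ be a real function on $\mathcal X$, possibly computed from training data, and put $S=P_1G-P_0G$. Let $\bar G_0,\bar G_1,\bar G_U$ be its averages over $r_0$ fresh controls, $r_1$ fresh cases and $r$ unlabeled subjects. Define
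\begin{equation}\label{ratio}
\hat S=\bar G_1-\bar G_0,\qquad \hat\pi\in\arg\min_{t\in I}|\bar G_U-\bar G_0-t\hat S| .
\end{equation}
This is the familiar ratio estimator (Lipton {\it et al.}, 2018; Vaz {\it et al.}, 2019). We use the following elementary properties.

\begin{lem}\label{lem1}
Suppose that $\E\Var_{P_s}(G)\leqslant\Lambda$ for all $s\in[0,1]$, and let $Z=\bar G_U-\bar G_0-\pi\hat S$. Then
\[
|\hat S|\,|\hat\pi-\pi|\leqslant|Z|,\qquad
\E Z^2\leqslant\Lambda\Big(\frac1r+\frac1{r_0}+\frac{\pi^2}{r_1}\Big),\qquad
\E(\hat S-S)^2\leqslant\Lambda\Big(\frac1{r_0}+\frac1{r_1}\Big).
\]
\end{lem}

The difficulty is to find $G$ when $\mathcal X$ has no structure. Put
\[
D_t(P)=d\{T_t(P),T_t(P^\circ)\},\qquad D(P)=\sup_{t\in I}D_t(P).
\]
If $D(P)$ is small, an identified parameter hardly depends on the prevalence. If $D(P)$ is large, any accurate estimator of $T$ must react when its cases are replaced by controls, and so it is itself a device for telling the classes apart. We extract $G$ from this reaction.

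Let $\psi$ be a symmetric real function on $\mathcal X^k$. For control-case pairs $w_i=(u_i,v_i)$, define
\[
\gamma(x;w_2,\ldots,w_k)=\int_0^1\E_s^*\,\psi(x,z_2,\ldots,z_k)\,ds .
\]
Here $\E_s^*$ holds the pairs fixed and averages over independent choices of $z_i=v_i$ with probability $s$ and $z_i=u_i$ otherwise. Given $2k$ independent pairs from $P_0\times P_1$, set
\begin{equation}\label{score}
G(x)=k\binom{2k}{k-1}^{-1}\sum_{B\subset\{1,\ldots,2k\},\ |B|=k-1}\gamma(x;w_B),\qquad w_B=(w_i)_{i\in B}.
\end{equation}

\begin{lem}\label{lem2}
(Linearization) Let $\psi\in L^2(P_{1/2}^k)$ be symmetric, with mean $\mu(s)$ and standard deviation $\sigma(s)$ under $P_s^k$. Put
\[
\sigma_*=\sigma(0)+\sigma(1)+\int_0^1\frac{\sigma(s)}{\sqrt{s(1-s)}}\,ds .
\]
Then the score (\ref{score}) satisfies
\[
\E S=\mu(1)-\mu(0),\qquad \Var(S)\leqslant54\sigma_*^2,\qquad
\E\Var_{P_s}(G)\leqslant4k\sigma_*^2\quad(0\leqslant s\leqslant1).
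\]
\end{lem}

Thus, after $O(k)$ training observations, an ordinary average of $G$ over $k$ new subjects shifts between controls and cases by as much as $\psi$ does, with noise of order $\sigma_*$. This holds however nonlinear $\psi$ is.

The ingredients have a history. Passing from a many-sample distinguisher to a one-sample predictor is the hybrid argument of cryptography and learning theory (Goldwasser and Micali, 1984; Kothari and Livni, 2018). Differences of $\gamma$ are Shapley values in the integral form of Owen (1972), and Ghorbani and Zou (2019) used Shapley values to score data points. Our proof combines this form with the decomposition of Hoeffding (1948). Its purpose is to obtain the two variance bounds from only $2k$ training pairs, with no further power of $k$.

\subsection{The algorithm}

Let $A_t(\bu,\bv)$ be an estimator of $T_t(P)$ that is given $t$, a sample $\bu$ of controls and a sample $\bv$ of $k$ cases. Set aside $\bu$ and $k$ further controls $\bu'$, fix the internal randomization of $A$, and write $\Omega$ for these objects together. Define
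\begin{equation}\label{Delta}
\Delta_t(\bv)=d\{A_t(\bu,\bv),A_t(\bu,\bu')\}.
\end{equation}
The procedure is summarized in Algorithm 1. Each step uses fresh observations.

\begin{algorithm}
\caption{Estimation of $T$ without the prevalence}
\begin{algorithmic}
\STATE Choose a finite set $\Gamma\subset I$.
\STATE Step 1. Let $\psi(\bv)$ be the average of $\max_{t\in\Gamma}\Delta_t$ over the orderings of $\bv$.
\STATE Step 2. Compute $G$ from (\ref{score}).
\STATE Step 3. Compute $\hat\pi$ from (\ref{ratio}) with $r_0=r_1=r=k$.
\STATE Step 4. Return $\hat T=A_{\hat\pi}$.
\end{algorithmic}
\end{algorithm}

This version proves Theorem \ref{thm3}. For Theorem \ref{thm1}, $A_t$ applies a cohort estimator to a synthetic cohort with prevalence $t$. A pilot stage then selects one value of $t$, the statistic $\Delta_t$ is truncated, and several copies of $G$ are averaged. That version needs an upper bound on the risk of the cohort estimator. Both versions use the given estimator only as a black box.

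\subsection{Finite-sample properties}

We use the following conditions.

\medskip

\noindent{\it C1}. \ If $P\in\mathcal P$, then $P^\circ\in\mathcal P$.

\noindent{\it C2}. \ If $P\in\mathcal P$, then $(P_0,P_s)\in\mathcal P$ for all $s\in[0,1]$.

\noindent{\it C3}. \ There are $\kappa\geqslant1$ and $b\geqslant0$ such that, for all $P\in\mathcal P$, $D(P)<\infty$ and
\[
d\{T_t(P),T_{t'}(P)\}\leqslant b+\kappa D(P)|t-t'|,\qquad t,t'\in I .
\]

Condition {\it C1} says that the model allows the absence of association. It holds for (\ref{logit}), and for sparse, additive or other models of the log odds ratio that contain zero, under any restriction on $P_0$. Condition {\it C2} is stronger. It holds whenever $P_0$ and $P_1$ range over a convex set, such as all distributions, a moment class or a H\"older ball of densities. Condition {\it C3} says that the sensitivity to the prevalence is proportional to the size of the association. The first theorem needs only {\it C1}.

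\begin{thm}\label{thm1}
(Replacement of a cohort) Suppose that C1 holds and that $\bar\pi=\max I\in(0,0.9]$. There is a universal constant $C$ such that, for every parameter $T$ and every $n\geqslant1$,
\[
\frac\omega2\leqslant\Rss(n_0,n_1,m)\leqslant\omega+C\Rco(n)
\]
whenever $n_1\geqslant C\lceil n\bar\pi\rceil^2$, $n_0\geqslant Cn^2$ and $m\geqslant n^2$.
\end{thm}

The number $n\bar\pi$ is the largest expected number of cases in the cohort, so each sample size is the square of its cohort counterpart. The constant does not depend on $\mathcal X$, $\mathcal P$, $T$ or the rarity of the disease. Any fixed number below one could replace $0.9$.

\begin{cor}\label{cor1}
Suppose that C1 holds, $I\subset(0,0.9]$ and $d$ is bounded. Then $\Rss(n,n,n)\to0$ if and only if $T$ is identified and $\Rco(n)\to0$.
\end{cor}

Applied with $\min(d,1)$ in place of $d$, the corollary characterizes the parameters that have a uniformly consistent estimator.

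To show that squaring is necessary, take a single binary marker and a risk threshold $c$, and let
\begin{equation}\label{nb}
T=\max_{h:\{0,1\}\to\{0,1\}}\E\{(Y-c)h(X)\}-\max\{0,\E(Y-c)\}.
\end{equation}
Up to the factor $1-c$, this is the gain in net benefit (Vickers and Elkin, 2006) from using the marker instead of treating everyone alike.

\begin{thm}\label{thm2}
(Sharpness) Let $\mathcal P$ contain all pairs on $\{0,1\}$, and let $I=[0,2c]$ with $0<c\leqslant0.45$. The parameter (\ref{nb}) has $\omega=0$, and
\[
\Rco(n)\leqslant3c\,(nc)^{-1/2},\qquad
\Rss(n_0,n_1,m)\geqslant\frac c{64}\big[\max\{1,\min(n_1,c^2n_0,c^2m)\}\big]^{-1/4}.
\]
\end{thm}

Hence, if $\Rss\leqslant M\Rco(n)$ and $nc>(192M)^2$, then $n_1\geqslant(nc)^2/(192M)^4$ and $n_0,m\geqslant n^2/(192M)^4$. Each requirement of Theorem \ref{thm1} is therefore needed, for every $\bar\pi$, even if the other two samples are infinite.

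The parameter (\ref{nb}) violates {\it C3}: under a weak association it falls from its maximum to zero over a short range of prevalences. When {\it C2} and {\it C3} hold, the cost is a constant factor. Here we compare with the known-prevalence design, which keeps the advantage of oversampling rare cases.

\begin{thm}\label{thm3}
(Equivalence to known prevalence) Suppose that C2 holds and $1\leqslant n_1\leqslant n_0$.

(i) For every $\epsilon>\Rkp(n_0,n_1)$ and every set $\Gamma\subset I$ of $J$ points, there is an estimator $\hat\pi$, based on $6n_0$ controls, $4n_1$ cases and $n_1$ unlabeled subjects, such that
\begin{equation}\label{trade}
\max_{t\in\Gamma}D_t(P)\cdot\|\hat\pi-\pi\|_2\leqslant C\sqrt J\,\epsilon\qquad\mbox{for all }(\pi,P)\in I\times\mathcal P .
\end{equation}

(ii) If C3 also holds, then
\[
\Rss(6n_0,4n_1,n_1)\leqslant C\kappa^{3/2}\{\Rkp(n_0,n_1)+b\}.
\]
Conversely, $\Rkp(2n_0,2n_1)\leqslant\Rss(n_0,n_1,n_1)$ in every model.
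\end{thm}

Inequality (\ref{trade}) explains why weak identification does no harm. The prevalence can be hard to estimate only at populations where the parameter is correspondingly close to its value under no association.

Condition {\it C3} involves only a function of one variable, and is often easy to check. The mutual information of $X$ and $Y$ is concave and nonnegative in $t$, so {\it C3} holds on $I=[\delta,1-\delta]$ with $b=0$ and $\kappa=1/\delta$. Next let $I=[0,1]$, and let $T$ be real and zero under independence. If $t\mapsto T_t(P)$ is always within $b_0$ of a polynomial of degree $q\geqslant1$, then Markov's inequality for the derivative of a polynomial gives {\it C3} with $\kappa=2q^2$ and $b=(2+2q^2)b_0$. Expectations of $U$-statistics, such as the squared distance covariance, have $b_0=0$.

The covariate-adjusted risk difference of a binary exposure is also covered. When the class densities are bounded above and away from zero, it is a bounded analytic function of $t$ on a fixed complex neighborhood of $[0,1]$. Then $b_0$ decays exponentially in $q$. Under {\it C2}, every known-prevalence rate for it therefore carries over up to a logarithmic power.

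\section{Applications to misspecified models}

\subsection{The logistic risk minimizer}

Fix $K\geqslant10$ and take $I=[0,1]$. Let $\mathcal P$ consist of all pairs of distributions on $\mathbb R^p$ such that, under each of them, the covariance matrix has eigenvalues at least $1/K$ and $\E\exp\{(u^\top X)^2/K\}\leqslant2$ for all unit vectors $u$. No relation between $P_0$ and $P_1$ is assumed. Let $\mathcal B$ be a closed convex set with $0\in\mathcal B\subset\{\beta:|\beta|\leqslant K\}$.

For $0<t<1$, let $(\alpha_t,\beta_t)$ minimize
\begin{equation}\label{risk}
\E\big[\log\{1+\exp(\alpha+\beta^\top X)\}-Y(\alpha+\beta^\top X)\big]
\end{equation}
over $\mathbb R\times\mathcal B$ in the population $(t,P)$. The intercept is not identified when $P_0=P_1$, so we write $\alpha_t=a_t+\log\{t/(1-t)\}$ and take $T_t=(a_t,\beta_t)$. The proof shows that $T_t$ is unique and extends continuously to $t=0$ and $t=1$.

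\begin{thm}\label{thm4}
(Misspecified logistic regression) There are constants $C_K$ and $C_K'$, depending only on $K$, such that for all $p$, $\mathcal B$ and $1\leqslant n_1\leqslant n_0$,
\[
\Rss(6n_0,4n_1,n_1)\leqslant C_K\Rkp(n_0,n_1)\leqslant C_K'\sqrt{p/n_1}.
\]
The same data give an estimator $\hat\pi$ with $|\beta_\pi|\,\|\hat\pi-\pi\|_2\leqslant C_K'\sqrt{p/n_1}$ throughout the model. If $\mathcal B$ contains the unit ball, then $\Rss(n_0,n_1,m)\geqslant C^{-1}\min(1,\sqrt{p/n_1})$ for all $n_0$ and $m$.
\end{thm}

The best-fitting slope is thus estimable at the usual rate, uniformly over rare diseases and over populations at which $\pi$ is weakly identified or not identified. The first inequality also transfers any faster rate that is available for a small set $\mathcal B$, such as an $\ell_1$ ball. For fixed $p$ and $0<\pi<1$, the intercept estimator $\hat a+\log\{\hat\pi/(1-\hat\pi)\}$ is root-$n_1$ consistent whenever $\beta_\pi\ne0$. This is the condition that Quan {\it et al.} (2024) found under correct specification.

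\subsection{Prediction}

Let $\mathcal H$ be a countable class of classifiers $h:\mathcal X\to\{0,1\}$ with VC dimension $V$. The excess error of a classifier $h$ is
\[
\Prob\{h(X)\ne Y\}-\inf_{h'\in\mathcal H}\Prob\{h'(X)\ne Y\}.
\]
When $P_0=P_1$, the data do not reveal which class is larger. We therefore assume that the cases are not the majority, and make no other assumption on the population.

\begin{thm}\label{thm5}
(Agnostic classification) Let $I=[0,1/2]$, let $\mathcal P$ contain all pairs, and let $2\leqslant V\leqslant n$. With $n$ cases, $n$ controls and $n$ unlabeled subjects, the minimax expected excess error over all data-dependent classifiers is, up to universal constant factors,
\[
\sqrt{V/n}+n^{-1/4}.
\]
\end{thm}

The first term is the familiar cohort rate. The design adds a term that does not depend on the class, and it leaves the rate unchanged once $V\geqslant\sqrt n$.

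\section{Concluding remarks}

In any model containing the hypothesis of no association, cases, controls and unlabeled data can replace a cohort for every identified parameter. The worst-case cost is quadratic in each sample size, and under {\it C2} and {\it C3} the three samples are equivalent to a case-control study with known prevalence. The logistic model plays no role in these conclusions.

The results concern orders of risk. We have not optimized the constants, and sample splitting makes them larger than necessary. We do not claim semiparametric efficiency or a limiting distribution for Algorithm 1. The proofs also use the binary outcome. With several outcome categories, identification fails whenever the class distributions are linearly dependent, and the sharp cost in that setting remains open.

\section*{Appendix}

We use three standard facts. First, if two laws of the data are at total variation distance at most $1/2$ and have parameter values $T$ and $T'$, then every estimator satisfies
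\begin{equation}\label{lecam}
\E\, d(\hat T,T)+\E' d(\hat T,T')\geqslant d(T,T')/2 .
\end{equation}
By Pinsker's inequality, this applies when the Kullback--Leibler divergence is at most $1/2$ (Tsybakov, 2009, Chapter 2). Second, the divergence between Bernoulli laws with means $q,q'\in[1/4,3/4]$ is at most $6(q-q')^2$. Third, for a class of sets of VC dimension $V\geqslant1$, the largest deviation of the empirical measure of $n$ draws from its expectation has $L^2$ norm at most $C\sqrt{V/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).

\medskip

\noindent{\it Proof of Lemma \ref{lem1}}: \ If $\hat S\ne0$, then $\hat\pi$ is the projection of $\pi+Z/\hat S$ onto $I$, and $\pi\in I$. This gives the first claim, which is trivial if $\hat S=0$. Given $G$, both $Z=\bar G_U-\pi\bar G_1-(1-\pi)\bar G_0$ and $\hat S-S$ have mean zero, and the three averages are independent. Adding their variances gives the other claims.\qed

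\medskip

\noindent{\it Proof of Lemma \ref{lem2}}: \ Call a kernel canonical if it integrates to zero in each argument. For $0<s<1$, the Hoeffding decomposition under $P_s^k$ is
\[
\psi(z)=\sum_{B\subset\{1,\ldots,k\}}\psi_{s,|B|}(z_B),
\]
with symmetric canonical kernels $\psi_{s,j}$. By orthogonality,
\begin{equation}\label{hoeff}
\binom kj\|\psi_{s,j}\|_{L^2(P_s^j)}^2\leqslant\sigma(s)^2,\qquad 1\leqslant j\leqslant k .
\end{equation}
Since $P_0$ and $P_1$ are dominated by $P_s$, the decomposition holds almost surely when each argument is drawn independently from either of them.

Let $W=P_0\times P_1$. For $w=(u,v)$ put $(M_sf)(w)=(1-s)f(u)+sf(v)$. The operator $M_s$ is a contraction from $L^2(P_s)$ to $L^2(W)$ and preserves means. For $0\leqslant j\leqslant k-1$, define
\[
g_j(x;\cdot)=\int_0^1M_s^{\otimes j}\psi_{s,j+1}(x,\cdot)\,ds .
\]
This kernel is symmetric and canonical under $W$ in its last $j$ arguments. For $y=0,1$ we have $P_y\leqslant P_s/\{s(1-s)\}$. Minkowski's inequality and (\ref{hoeff}) then give
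\begin{equation}\label{gj}
\|g_j\|_{L^2(P_y\times W^j)}^2\leqslant\sigma_*^2\binom k{j+1}^{-1}.
\end{equation}
Collecting the terms of the decomposition that involve the first argument shows that
\begin{equation}\label{gam}
\gamma(x;w_2,\ldots,w_k)-\sum_{B\subset\{2,\ldots,k\}}g_{|B|}(x;w_B)\quad\mbox{does not depend on }x .
\end{equation}
Hence $G$ differs by a random constant from
\[
\tilde G(x)=k\sum_{j=0}^{k-1}\binom{k-1}j\binom{2k}j^{-1}\sum_{B\subset\{1,\ldots,2k\},\ |B|=j}g_j(x;w_B).
\]
Terms with different $B$ are orthogonal. We have $\binom{k-1}j/\binom k{j+1}=(j+1)/k$ and $\binom{k-1}j\leqslant\binom kj\leqslant2^{-j}\binom{2k}j$. Thus, for $y=0,1$,
\[
\E P_y\tilde G^2\leqslant k^2\sigma_*^2\sum_{j=0}^{k-1}\binom{k-1}j^2\binom{2k}j^{-1}\binom k{j+1}^{-1}
\leqslant k\sigma_*^2\sum_{j\geqslant0}(j+1)2^{-j}=4k\sigma_*^2 .
\]
Since $\Var_{P_s}(G)\leqslant P_s\tilde G^2$, the third claim follows.

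We turn to $S$. Define
\[
\bar g_j(\cdot)=\int g_j(x;\cdot)\,d(P_1-P_0)(x),\qquad
\rho_j(w;\cdot)=g_j(v;\cdot)-g_j(u;\cdot)-\bar g_j(\cdot).
\]
The kernel $\rho_j$ is canonical in all its $j+1$ arguments. As $u$ and $v$ are independent, (\ref{gj}) gives $\|\rho_j\|^2\leqslant2\sigma_*^2\binom k{j+1}^{-1}$, where norms are now taken under powers of $W$. From the formula for $\tilde G$ and the identity $k\binom{k-1}j=(k-j)\binom kj$,
\begin{equation}\label{varS}
\E S=k\bar g_0,\qquad \Var(S)=\sum_{j=1}^{k-1}\binom kj^2\binom{2k}j^{-1}(k-j)^2\|\bar g_j\|^2 .
\end{equation}

A direct use of (\ref{gj}) in (\ref{varS}) would lose a factor $k$. To avoid this, integrate the derivative of the polynomial $s\mapsto\E_s^*\psi(z_1,\ldots,z_k)$ over $[0,1]$. With $w_{-i}$ denoting $w_1,\ldots,w_k$ without $w_i$, this and (\ref{gam}) give
\begin{align*}
\Psi:=\psi(v_1,\ldots,v_k)-\psi(u_1,\ldots,u_k)
&=\sum_{i=1}^k\{\gamma(v_i;w_{-i})-\gamma(u_i;w_{-i})\}\\
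&=\sum_{i=1}^k\ \sum_{B\subset\{1,\ldots,k\}\setminus\{i\}}\{\bar g_{|B|}(w_B)+\rho_{|B|}(w_i;w_B)\}.
\end{align*}
Taking expectations yields $k\bar g_0=\mu(1)-\mu(0)$, the first claim. By uniqueness of the Hoeffding decomposition under $W^k$, the component of $\Psi$ at a set $B$ of size $j\in\{1,\ldots,k-1\}$ is
\[
(k-j)\bar g_j(w_B)+\sum_{i\in B}\rho_{j-1}(w_i;w_{B\setminus\{i\}}).
\]
Its norm is at most $\sigma_*\binom kj^{-1/2}$, because $\Psi$ is symmetric and has variance $\sigma(0)^2+\sigma(1)^2\leqslant\sigma_*^2$. Therefore
\[
(k-j)\|\bar g_j\|\leqslant(1+\sqrt2j)\sigma_*\binom kj^{-1/2}\leqslant3j\sigma_*\binom kj^{-1/2}.
\]
Substitution in (\ref{varS}) gives $\Var(S)\leqslant9\sigma_*^2\sum_{j\geqslant1}j^22^{-j}=54\sigma_*^2$.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm1}}: \ When $P_0=P_1$, the law of the data is free of $\pi$. The triangle inequality then gives the lower bound. For the upper bound, we may suppose that $\omega$ and $\Rco(n)$ are finite. Fix $\epsilon>\Rco(n)$ and a cohort estimator $A$ with maximal risk at most $\epsilon$. Put $\nu=\lceil n\bar\pi\rceil$, so that $1\leqslant\nu\leqslant n$. Fix a population $(\pi,P)$ and omit the argument $P$ from $T_t$ and $D_t$.

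{\it Step 1: continuity in the prevalence.} For $t,t'\leqslant0.9$ we have $|\sqrt{1-t}-\sqrt{1-t'}|\leqslant3|\sqrt t-\sqrt{t'}|$. The squared Hellinger distance between single observations from $(t,P)$ and $(t',P)$ is therefore
\[
(\sqrt t-\sqrt{t'})^2+(\sqrt{1-t}-\sqrt{1-t'})^2\leqslant10(\sqrt t-\sqrt{t'})^2 .
\]
If $|\sqrt{nt}-\sqrt{nt'}|\leqslant1/7$, the two cohorts are at total variation distance at most $\sqrt{10}/7<1/2$. Then (\ref{lecam}), applied to $A$, gives $d(T_t,T_{t'})\leqslant4\epsilon$. By chaining, for all $t,t'\in I$,
\begin{equation}\label{mod}
d(T_t,T_{t'})\leqslant4\epsilon\big(1+7|\sqrt{nt}-\sqrt{nt'}|\big)\leqslant32\epsilon\sqrt\nu .
\end{equation}

{\it Step 2: synthetic cohorts.} Let $k_t=\lfloor2nt\rfloor+1\leqslant3\nu$. Given $n$ controls $\bu$ and $k_t$ cases $\bv$, define $A_t(\bu,\bv)$ as follows. Draw $n$ independent Bernoulli$(t)$ labels, conditioned on their sum being at most $k_t$. Attach an unused case to each label 1 and an unused control to each label 0, and apply $A$. The conditioning event has probability at least $1/2$ by Markov's inequality. Hence $A_t$ has risk at most $\sqrt2\epsilon$ for $T_t$ at every pair in $\mathcal P$, including $P^\circ$ by {\it C1}.

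Put $\lambda=3\epsilon$. For $\bv$ independent of $\Omega$, the statistic (\ref{Delta}) satisfies
\begin{equation}\label{ends}
\|\Delta_t(\bv)-D_t\|_2\leqslant\lambda\ \mbox{ if }\bv\sim P_1^{k_t},\qquad
\|\Delta_t(\bv)\|_2\leqslant\lambda\ \mbox{ if }\bv\sim P_0^{k_t}.
\end{equation}

{\it Step 3: the pilot stage.} Let $\Gamma$ consist of the $t\in I$ for which $\sqrt{nt}-\sqrt{n\min I}$ is an integer. It has at most $2\sqrt\nu$ points. By (\ref{mod}), every $t\in I$ has a point $t^-\leqslant t$ in $\Gamma$ with $d(T_t,T_{t^-})\leqslant32\epsilon$.

For $t\in\Gamma$, let $\hat D_t$ be a median of $\ell=\lceil8\log(2\nu^{3/2})\rceil$ independent copies of $\Delta_t(\bv)$, with $\bv$ consisting of cases. Each copy has its own $\Omega$, and the same $\ell$ blocks of data serve all $t$. By (\ref{ends}), a copy misses $D_t$ by more than $2\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell/8}$. Thus the event
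\[
\mathcal E=\big\{|\hat D_t-D_t|\leqslant2\lambda\mbox{ for all }t\in\Gamma\big\}
\]
has probability at least $1-1/\nu$.

Let $\tau$ be the {\it smallest} $t\in\Gamma$ with $\hat D_t\geqslant10\lambda$. If there is none, put $\tau=\infty$ and $\hat\pi=\min I$. On $\mathcal E$ we have $D_t\leqslant12\lambda$ for all grid points $t<\tau$, and $D_\tau\geqslant8\lambda$ if $\tau<\infty$.

{\it Step 4: the prevalence.} Suppose that $\tau<\infty$, and put $k=k_\tau$. With a fresh $\Omega$, let $\psi$ be the symmetrization of $\min\{1,\Delta_\tau/(8\lambda)\}$, and form the score (\ref{score}). Repeat this independently $\nu$ times, and let $G$ be the average of the scores. Compute $\hat\pi$ from (\ref{ratio}) with $r_0=r=n^2$ and $r_1=\nu^2$.

For the rest of this step, condition on pilot data in $\mathcal E\cap\{\tau<\infty\}$. By (\ref{ends}), the mean of $\psi$, averaged over $\Omega$, is at least $7/8$ on cases and at most $1/8$ on controls. Since $0\leqslant\psi\leqslant1$ and $\int_0^1\{s(1-s)\}^{-1/2}ds<4$, we have $\sigma_*\leqslant3$ for every $\Omega$. Apply Lemma \ref{lem2} given $\Omega$ to each copy. Using independence of the copies for $S$, and convexity of the variance for $G$, we get
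\[
\E S\geqslant3/4,\qquad \Var(S)\leqslant(54\cdot9+1)/\nu,\qquad \E\Var_{P_s}(G)\leqslant36k .
\]
As $\pi\leqslant\nu/n$ and $k\leqslant3\nu$, Lemma \ref{lem1} and Chebyshev's inequality give
\begin{equation}\label{Zb}
\E(n^2Z^2/k)\leqslant108,\qquad \Prob(\hat S<1/2)\leqslant C/\nu .
\end{equation}
When $\hat S\geqslant1/2$, we have $|\hat\pi-\pi|\leqslant2|Z|$.

{\it Step 5: the error in $T$.} Let $\mathcal F$ be the event that $\mathcal E$ fails, or that $\tau<\infty$ and $\hat S<1/2$. Then $\Prob(\mathcal F)\leqslant C/\nu$, and (\ref{mod}) gives $\|d(T_{\hat\pi},T_\pi)1_{\mathcal F}\|_2\leqslant C\epsilon$. Outside $\mathcal F$ there are two cases.

If $\max(\pi,\hat\pi)<\tau$, round both numbers down to the grid. At both grid points $D_t\leqslant12\lambda$. Passing through the corresponding values of $T_t(P^\circ)$ gives
\[
d(T_{\hat\pi},T_\pi)\leqslant64\epsilon+24\lambda+\omega .
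\]

If $\max(\pi,\hat\pi)\geqslant\tau$, put $x=n|\hat\pi-\pi|$. When $n\tau\geqslant1$, we have $k\leqslant3n\tau$ and $|\sqrt{n\hat\pi}-\sqrt{n\pi}|\leqslant x/\sqrt{n\tau}$. When $n\tau<1$, we have $k\leqslant2$ and $|\sqrt{n\hat\pi}-\sqrt{n\pi}|\leqslant\sqrt x\leqslant1+x$. In both situations the difference is at most $1+2x/\sqrt k$. So (\ref{mod}) gives
\[
d(T_{\hat\pi},T_\pi)\leqslant C\epsilon\,(1+n|Z|/\sqrt k).
\]

Combining the two cases with (\ref{Zb}), we obtain $\|d(T_{\hat\pi},T_\pi)\|_2\leqslant\omega+C\epsilon$. Finally compute $\hat T=A_{\hat\pi}$ on fresh data. This adds at most $\sqrt2\epsilon$ to the risk.

The construction uses at most $3\nu\ell+6\nu^2+\nu^2+3\nu\leqslant C\nu^2$ cases, at most $\ell(n+3\nu)+\nu(n+9\nu)+n^2+n\leqslant Cn^2$ controls, and $n^2$ unlabeled subjects. Letting $\epsilon$ decrease to $\Rco(n)$ finishes the proof.\qed

\medskip

\noindent{\it Proof of Corollary \ref{cor1}}: \ Sufficiency, and the necessity of $\omega=0$, follow from Theorem \ref{thm1}. Now fix $n$ and take a cohort of size $N$. Its first $n$ members supply an unlabeled sample. The others include $n$ cases and $n$ controls with probability tending to one as $N\to\infty$, uniformly over the compact interval $I$. Since $d$ is bounded, $\limsup_N\Rco(N)\leqslant\Rss(n,n,n)$.\qed

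\medskip

\noindent{\it Proof of Theorem \ref{thm2}}: \ Put $e_x=\E\{(Y-c)1(X=x)\}$, so that
\[
T=(e_0)_++(e_1)_+-(e_0+e_1)_+ .
\]
Under independence $e_0e_1\geqslant0$, and hence $T=0$. The function $T$ is 1-Lipschitz in each $e_x$. Substituting cohort averages gives a mean squared error of at most $2\E(Y-c)^2/n\leqslant6c/n$, which proves the first bound.

For the second, write $p_y=P_y(X=1)$ and $f=tp_1+(1-t)p_0$. Then
\[
e_1=tp_1-cf,\qquad e_0=t(1-p_1)-c(1-f).
\]
Let $N_*=\min(n_1,c^2n_0,c^2m)$ and $\delta=\max(1,N_*)^{-1/4}/16$. The first population has
\[
t=c,\qquad p_1=\frac12+\delta,\qquad p_0=\frac12-\frac{c\delta}{1-c},
\]
so that $f=1/2$ and $T=c\delta$.

The second population has prevalence $t'=c(1-4\delta)$. Put $\zeta=4c\delta^2/(1-c)\leqslant8c\delta^2$. The mixture identity is preserved by changing exactly one of $p_1,p_0,f$, in one of the ways
\[
p_1'=p_1+\zeta/t',\qquad p_0'=p_0+\zeta/(1-t'),\qquad f'=f-\zeta .
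\]
These changes have sizes at most $16\delta^2$, $16c\delta^2$ and $16c\delta^2$. Choose the one whose sample attains the minimum in $N_*$. In every case $p_1'\geqslant1/2$ and $0\leqslant p_1'-f'\leqslant2\delta$. Thus
\[
e_1'=c(p_1'-f'-4\delta p_1')\leqslant0,\qquad e_0'\leqslant c(f'-p_1')\leqslant0,
\]
and $T'=0$. All the Bernoulli means lie in $[1/4,3/4]$, so the divergence between the two data laws is at most $6\cdot256\,\delta^4N_*<1/2$. By (\ref{lecam}), $\Rss\geqslant c\delta/4$.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm3}}: \ Run Algorithm 1 with $k=n_1$ and a known-prevalence estimator $A$ of maximal risk at most $\epsilon$. It uses $2n_0+4n_1\leqslant6n_0$ controls, $4n_1$ cases and $n_1$ unlabeled subjects.

Put $D^*(s)=\max_{t\in\Gamma}D_t(P_0,P_s)$, so that $D^*(0)=0$, and let $\lambda=2\sqrt J\epsilon$. By {\it C2}, the guarantee for $A$ applies at both $(P_0,P_s)$ and $P^\circ$. For $\bv\sim P_s^k$, the triangle inequality gives $\|\Delta_t(\bv)-D_t(P_0,P_s)\|_2\leqslant2\epsilon$. Bounding a maximum of squares by their sum, and using Jensen's inequality for the symmetrization, we get
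\[
\|\psi(\bv)-D^*(s)\|_2\leqslant\lambda,\qquad0\leqslant s\leqslant1 .
\]

Let $\mu(s)$, $\sigma(s)$ and $\sigma_*$ be computed given $\Omega$. The last display implies $\|\mu(s)-D^*(s)\|_2\leqslant\lambda$ and $\|\sigma(s)\|_2\leqslant\lambda$. Minkowski's inequality gives $\|\sigma_*\|_2\leqslant6\lambda$. Lemma \ref{lem2}, applied given $\Omega$, now yields
\[
\|S-D^*(1)\|_2\leqslant C\lambda,\qquad\E\Var_{P_s}(G)\leqslant144k\lambda^2 .
\]
By Lemma \ref{lem1}, both $\|Z\|_2$ and $\|\hat S-D^*(1)\|_2$ are at most $C\lambda$. Since $|\hat\pi-\pi|\leqslant1$,
\[
D^*(1)|\hat\pi-\pi|\leqslant|\hat S|\,|\hat\pi-\pi|+|\hat S-D^*(1)|\leqslant|Z|+|\hat S-D^*(1)| .
\]
This proves (i).

For (ii), choose $\Gamma$ with $J\leqslant2\kappa$ points such that every $t\in I$ is within $1/(2\kappa)$ of $\Gamma$. Apply {\it C3} at $P$ and at $P^\circ$, noting that $D(P^\circ)=0$. This gives $D_t(P)\leqslant D^*(1)+2b+D(P)/2$ for all $t\in I$, and so
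\begin{equation}\label{Dgrid}
D(P)\leqslant2D^*(1)+4b .
\end{equation}
Step 4 of the algorithm uses fresh data. Therefore, by {\it C3} and (i),
\[
\|d\{A_{\hat\pi},T_\pi(P)\}\|_2\leqslant\epsilon+b+\kappa\{2D^*(1)+4b\}\|\hat\pi-\pi\|_2\leqslant C\kappa^{3/2}(\epsilon+b).
\]
Let $\epsilon$ decrease to $\Rkp(n_0,n_1)$. For the converse, a statistician who knows $\pi$ can generate $n_1$ draws from $P_\pi$ out of $n_1$ spare cases and $n_1$ spare controls.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm4}}: \ Write $z=(1,x^\top)^\top$, $\theta=(a,\beta^\top)^\top$, $\eta=\theta^\top z$ and $w=1-t+e^\eta t$. The number $w$ lies between $1$ and $e^\eta$. Substitute $\alpha=a+\log\{t/(1-t)\}$ in (\ref{risk}), subtract the value at $\theta=0$, and divide by $t(1-t)$. The resulting function $L_t$ satisfies
\begin{equation}\label{grad}
\nabla L_t(\theta)=P_0(ze^\eta/w)-P_1(z/w),\qquad
\nabla^2L_t(\theta)=P_t(zz^\top e^\eta/w^2)\succeq P_t(zz^\top e^{-|\eta|}).
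\end{equation}
These formulas also define $L_0$ and $L_1$.

{\it Step 1: localization.} The first coordinate of the gradient equals $P_t\{(e^\eta-1)/w\}$. It lies between $1-P_te^{-\eta}$ and $P_te^\eta-1$. For fixed $\beta\in\mathcal B$, the minimum over $a$ is therefore attained, and every minimizer satisfies
\[
|a|\leqslant\log P_te^{|\beta^\top x|}\leqslant a_K
\]
for a constant $a_K$ depending only on $K$. So $T_t$ minimizes $L_t$ over the compact convex set $\Theta=[-a_K,a_K]\times\mathcal B$.

{\it Step 2: strong convexity.} Let $u\in\mathbb R^{p+1}$ be a unit vector and $y\in\{0,1\}$. The covariance bound and the boundedness of the mean imply that $P_y(u^\top z)^2$ is bounded below in terms of $K$, while $P_y(u^\top z)^4\leqslant C_K$. The Paley--Zygmund and Markov inequalities give a constant $c_K>0$ such that
\begin{equation}\label{small}
P_y\big(|u^\top z|\geqslant c_K,\ |\theta^\top z|\leqslant1/c_K\big)\geqslant2c_K\qquad\mbox{for all }|u|=1,\ \theta\in\Theta .
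\end{equation}
By (\ref{grad}), $L_t$ is strongly convex on $\Theta$ with modulus at least $\lambda_K=c_K^3\exp(-1/c_K)$, for all $t\in[0,1]$. In particular $T_t$ is unique.

Suppose that $f$ is $\lambda_K$-strongly convex on $\Theta$ and $g$ is convex, both differentiable, with minimizers $\theta_f$ and $\theta_g$ over $\Theta$. Adding their first-order optimality conditions gives
\begin{equation}\label{pert}
|\theta_f-\theta_g|\leqslant|\nabla f(\theta_g)-\nabla g(\theta_g)|/\lambda_K .
\end{equation}

{\it Step 3: the conditions.} The covariance of a mixture dominates the mixture of the covariances, and the moment condition is linear. So {\it C2} holds. At $P^\circ$ the gradient vanishes at zero, whence $T_t(P^\circ)=0$ and $D_t=|T_t|$.

The derivatives in $t$ of $1/w$ and $e^\eta/w$ are bounded in absolute value by $|\eta|e^{4|\eta|}$. For $\theta\in\Theta$, H\"older's inequality therefore gives
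\[
|\nabla L_t(\theta)-\nabla L_{t'}(\theta)|\leqslant|t-t'|\sup_{|u|=1}(P_0+P_1)\big(|u^\top z|\,|\eta|e^{4|\eta|}\big)\leqslant C_K|\theta|\,|t-t'| .
\]
By (\ref{pert}), $|T_t-T_{t'}|\leqslant C_K|T_t|\,|t-t'|$. Thus $T_t$ is continuous on $[0,1]$, and {\it C3} holds with $b=0$ and with $\kappa$ depending only on $K$. Theorem \ref{thm3} gives the first inequality.

{\it Step 4: the known-prevalence risk.} Let $\hat L_t$ be $L_t$ with $P_0,P_1$ replaced by the empirical measures, and let $A_t$ minimize it over $\Theta$. The sets in (\ref{small}) are fixed Boolean combinations of four half-spaces, so they form a class of VC dimension at most $Cp$. Outside an event of probability at most $C_Kp/n_1$, both empirical measures give every such set mass at least $c_K$. In that case $\hat L_t$ is $\lambda_K$-strongly convex on $\Theta$.

Each coordinate of the integrands in $\nabla L_t(T_t)$ has second moment at most $C_K$, so
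\[
\E|\nabla\hat L_t(T_t)-\nabla L_t(T_t)|^2\leqslant C_Kp/n_1 .
\]
Use (\ref{pert}) outside the exceptional event and the diameter of $\Theta$ on it. This gives $\E|A_t-T_t|^2\leqslant C_Kp/n_1$, and hence the second inequality. The claim about $\hat\pi$ follows from (\ref{trade}), (\ref{Dgrid}) and $|\beta_\pi|\leqslant D(P)$.

{\it Step 5: the lower bound.} Let $P_0$ be standard normal, and let $P_1$ be its shift by a vector $\beta$ with $|\beta|\leqslant1$. These pairs belong to $\mathcal P$ because $K\geqslant10$, and $\beta_t=\beta$ for all $t$. At $\pi=0$ only the cases carry information on $\beta$. The problem is then to estimate a normal mean in the unit ball from $n_1$ observations, whose minimax mean squared error is of order $\min(1,p/n_1)$.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm5}}: \ The error of $h$ is $\pi-B_\pi(h)$, where $B_t(h)=tP_1h-(1-t)P_0h$. Split the cases and the controls in half, and let $\hat P_0,\hat P_1$ be the empirical measures of the first halves. Put $\xi=\max_y\sup_{h\in\mathcal H}|\hat P_yh-P_yh|$, so that $\E\xi\leqslant C\sqrt{V/n}$.

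Let $G\in\mathcal H$ maximize $\hat P_1h-\hat P_0h$. Then $\sup_{\mathcal H}(P_1h-P_0h)\leqslant S+4\xi$. Compute (\ref{ratio}) from the remaining data. By Lemma \ref{lem1}, $\E|Z|+\E|\hat S-S|\leqslant Cn^{-1/2}$.

If $\hat S\leqslant n^{-1/4}$, return the constant classifier $0$. Since $\pi\leqslant1/2$, we have $B_\pi(h)\leqslant(P_1h-P_0h)/2$. The excess error is then at most $(n^{-1/4}+|\hat S-S|+4\xi)/2$. Otherwise return a maximizer of $\hat\pi\hat P_1h-(1-\hat\pi)\hat P_0h$ over $\mathcal H$. This criterion is uniformly within $\xi+2|\hat\pi-\pi|$ of $B_\pi$, so the excess error is at most $2\xi+4n^{1/4}|Z|$. Taking expectations proves the upper bound.

For the lower bound we use distributions supported on a shattered set, so that $\mathcal H$ contains a Bayes rule. First take two points, called $0$ and $1$. Let $\delta=n^{-1/4}/4$, $P_1(\{1\})=1/2+\delta$ and $P_0(\{1\})=1/2-\delta$. Compare $\pi=1/2$ with $\pi=1/2-2\delta$. Predicting a case at the point $1$ lowers the error by $\delta$ in the first population and raises it by $\delta$ in the second. Only the unlabeled laws differ, with means $1/2$ and $1/2-4\delta^2$. The divergence is at most $96n\delta^4<1/2$. Hence any procedure makes the wrong prediction at the point $1$ with probability at least $1/4$ in one of the populations, and has expected excess error at least $\delta/4$ there.

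Next take $q=\lfloor V/2\rfloor$ pairs of points $x_i,x_i'$, and let $\pi=1/2$ and $\delta=\sqrt{q/n}/6$. For $\chi\in\{-1,1\}^q$, let $P_1$ give mass $(1+\chi_i\delta)/(2q)$ to $x_i$ and $(1-\chi_i\delta)/(2q)$ to $x_i'$, and let $P_0$ exchange these masses. The unlabeled law is free of $\chi$. Data laws that differ in one sign have divergence at most $16n\delta^2/q<1/2$. Under a uniform prior on $\chi$, each $x_i$ therefore receives the wrong prediction with probability at least $1/4$, at a cost of $\delta/(2q)$. The expected excess error is at least $\delta/8$. The larger of the two lower bounds has the stated order.\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, J. A. (1979). Multivariate logistic compounds. {\it Biometrika} 66, 17--26.
\item Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. {\it Ann. Statist.} 42, 1693--1724.
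\item Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Kernel-based tests for likelihood-free hypothesis testing. arXiv:2308.09043.
\item Ghorbani, A. and Zou, J. (2019). Data Shapley: equitable valuation of data for machine learning. {\it Proc. 36th International Conference on Machine Learning}.
\item Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. {\it J. Comput. System Sci.} 28, 270--299.
\item Hall, P. (1981). On the non-parametric estimation of mixture proportions. {\it J. R. Statist. Soc. B} 43, 147--156.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} 19, 293--325.
\item Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. {\it Proc. 9th Innovations in Theoretical Computer Science Conference}.
\item Lee, S., Ma, Y. and Zhao, J. (2023). Doubly flexible estimation under label shift. arXiv:2307.04250.
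\item Lipton, Z., Wang, Y.-X. and Smola, A. (2018). Detecting and correcting for label shift with black box predictors. {\it Proc. 35th International Conference on Machine Learning}.
\item Maity, S., Sun, Y. and Banerjee, M. (2020). Minimax optimal approaches to the label shift problem in non-parametric settings. arXiv:2003.10443.
\item Manski, C. F. and Lerman, S. R. (1977). The estimation of choice probabilities from choice based samples. {\it Econometrica} 45, 1977--1988.
\item Owen, G. (1972). Multilinear extensions of games. {\it Management Science} 18, 64--79.
\item Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} 66, 403--411.
\item Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. {\it Ann. Statist.} 27, 1368--1384.
\item Quan, Z., Lin, Y., Chen, K. and Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.
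\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. {\it Statist. Med.} 16, 285--319.
\item Scott, A. J. and Wild, C. J. (1986). Fitting logistic models under case-control or choice based sampling. {\it J. R. Statist. Soc. B} 48, 170--182.
\item Tian, Y., Zhang, X. and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.
\item Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\item van der Laan, M. J. (2008). Estimation based on case-control designs with known prevalence probability. {\it Int. J. Biostat.} 4, Article 17.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.
\item Vaz, A. F., Izbicki, R. and Stern, R. B. (2019). Quantification under prior probability shift: the ratio estimator and its extensions. {\it J. Mach. Learn. Res.} 20(79), 1--33.
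\item Vickers, A. J. and Elkin, E. B. (2006). Decision curve analysis: a novel method for evaluating prediction models. {\it Med. Decis. Making} 26, 565--574.
\end{list}}

\end{document}
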